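# Exact Stability Certificates for Discounted LQR using Multi-Step Lyapunov Functions of Linear Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that minimizes a discounted cost need not stabilize the system. For the linear quadratic regulator (LQR), existing certificates built from the value function either treat one discount factor at a time or cover a range of discount factors conservatively. We give a multi-step linear matrix inequality (LMI) that is feasible if and only if the optimal policy is stabilizing for every discount factor in a prescribed interval $[a,1]$. The LMI uses only the system and cost matrices and $a$. Any solution gives a residual that turns the value function into a Lyapunov function on the whole interval. In state dimension $n$, a horizon of $6n$ steps always suffices, however small the stability margin. Some problems need at least $(n-3)/8$ steps, so linear growth is optimal for this LMI. In contrast, certificates made of a quadratic state residual and scalar step weights can require arbitrarily long horizons already for $n=3$.

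## 1 Introduction

Discounting is standard in reinforcement learning, but it lets an optimal policy tolerate a growing state. The discount factor $\gamma$ is also often tuned or annealed. It is therefore useful to have one stability certificate for a whole range of $\gamma$, built from the value function $J_\gamma$.

For LQR, Postoyan et al. (2017) add a quadratic residual to $J_\gamma$ and obtain LMIs that guarantee stability above a conservative threshold. Long, Cortés and Atanasov (2025, Theorem 4.4) propose to lower this threshold by requiring decrease only of a weighted average over several steps. Their condition is stated as sufficient only, and it is nonconvex in the weights. They leave open which problems a multi-step condition can certify and how many steps are needed. Their theorem also requires repair, since as printed it certifies some unstable closed loops (Example 3.1).

We answer both questions for LQR with a different multi-step certificate. Its residual is a quadratic form in the current state and the value gradients along a rollout. In these variables the optimality conditions are linear, and $\gamma$ enters through a single proportionality relation.

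**Contributions.**

- We give an LMI that is necessary and sufficient for stability at all $\gamma\in[a,1]$, and prove that it is exact at horizon $6n$ (Theorem 4.1). It requires no Riccati solution and no search over weights.
- We show that the worst-case horizon of this LMI is $\Theta(n)$ (Theorem 5.1).
- We show that no horizon bound in terms of $n$ exists for the class of certificates used by Long et al., even with state-dependent weights (Theorem 5.2). No repair of their LMIs within that class can therefore be exact at such a horizon.

**Related Work.** For a fixed $\gamma$, de Brusse et al. (2025, Theorem 2) give a necessary and sufficient stability condition that uses a sign-indefinite residual. It requires the Riccati solution and the optimal gain at that $\gamma$. They also show that the stabilizing discount factors need not form an interval, so checking endpoints is not enough. Zanon and Gros (2021) give a dissipativity condition, again for a fixed $\gamma$.

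The weighted decrease condition comes from Fürnsinn et al. (2023). Ahmadi and Parrilo (2008) obtain convexity by replacing scalar step weights with free functions. Ebihara et al. (2005) use Lyapunov functions of the state and its higher derivatives in robust analysis. Our certificate uses both ideas.

The multiplier in our LMI is a finite-impulse-response form of the $D$–$G$ scalings of Fan et al. (1991). For one repeated real parameter, these scalings are lossless at each frequency (Meinsma et al., 1997), and the resulting LMI tests become exact as the multiplier order tends to infinity (Scherer and Veenman, 2018). Ebihara et al. (2009) verify exactness afterwards through rank conditions on a dual solution. The new point here is exactness at an explicit order that depends only on $n$, with a lower bound of the same order. We know of no earlier bound of this kind for these multipliers.

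Degree bounds are known for parameter-dependent Lyapunov matrices of stable affine families (Henrion et al., 2004; Zhang et al., 2010). They do not cover the optimal closed loop, which in general is not even rational in $\gamma$. Our proof draws on the operator approach to truncated moment problems (Curto and Fialkow, 1996) and on a theorem of Witt (1934). Lemma B.1 is close in spirit to the degree bounds on real curves of Blekherman et al. (2019).

## 2 Problem Formulation

Consider the discounted LQR problem

$$
J_\gamma(x_0)=\min_{(u_k)}\sum_{k=0}^\infty\gamma^k\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\qquad x_{k+1}=Ax_k+Bu_k,
$$

where $x_k\in\mathbb R^n$, $Q=C^\top C$, $R\succ0$ and $\gamma\in(0,1]$.

**Assumption 2.1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

By standard LQR theory, $J_\gamma(x)=x^\top P_\gamma x$ and the optimal closed loop is $x_{k+1}=F_\gamma x_k$, where

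$$
F_\gamma=A+BK_\gamma,\qquad K_\gamma=-\gamma(R+\gamma B^\top P_\gamma B)^{-1}B^\top P_\gamma A.
$$

With $G=BR^{-1}B^\top$, the gain formula and the Riccati equation give

$$
A=(I+\gamma GP_\gamma)F_\gamma,\qquad P_\gamma=Q+\gamma A^\top P_\gamma F_\gamma. \tag{1}
$$

The matrix $\sqrt\gamma F_\gamma$ is Schur, meaning that its eigenvalues lie in the open unit disc. In particular, $F_1$ is Schur. The derivative $X\mapsto X-\gamma F_\gamma^\top XF_\gamma$ of the Riccati equation is then invertible, so $P_\gamma$ depends analytically on $\gamma$ and on the problem data.

Given $a\in(0,1)$, the problem is to certify that $F_\gamma$ is Schur for all $\gamma\in[a,1]$. We write $\gamma^*$ for the infimum of the values of $a$ with this property.

**Definition 2.2 (Generalized Lyapunov Function; Fürnsinn et al., 2023; Long et al., 2025).** A continuous positive definite function $V$ is a *generalized Lyapunov function with horizon $N$* if there are weights $\sigma_i(x)\ge0$ with $\sum_{i=1}^N\sigma_i(x)\ge N$ such that

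$$
\frac1N\sum_{i=1}^N\sigma_i(x)V(F_\gamma^ix)<V(x)\qquad\text{for all }x\ne0.
$$

## 3 Certificates with a Quadratic State Residual

Long et al. use the candidate $J_\gamma(x)+\varpi^{-1}x^\top S_0x$ with constant weights $\sigma_i$. Put

$$
\Xi_i=\frac{\sigma_i}{N}\begin{bmatrix}A&B\end{bmatrix}^\top S_0\begin{bmatrix}A&B\end{bmatrix}-\varpi\operatorname{diag}(Q,R).
$$

Their Theorem 4.4 asks for $S_0,\dots,S_N\succ0$ and $\varpi,\alpha_1,\dots,\alpha_N>0$ satisfying

$$
\Xi_1+\operatorname{diag}(S_1-S_0,0)\preceq0,\qquad \Xi_i-\operatorname{diag}(S_i,0)\preceq0\ \ (i\ge2),\qquad \alpha_iP_1\preceq S_i\ \ (i\ge1). \tag{2}
$$

It asserts stability whenever

$$
\gamma>\max\Big\{\frac{\sigma_1\varpi}{N(\varpi+\alpha_1)},\ \max_{i\ge2}\frac{\sigma_i\varpi}{N\alpha_i}\Big\}. \tag{3}
$$

The case $N=\sigma_1=1$ is the result of Postoyan et al. (2017).

**Example 3.1 (Scalar Benchmark).** Let $A=2$ and $B=Q=R=1$, so that $P_1=2+\sqrt5$. The optimal closed loop is stable exactly when $\gamma>1/3$ (Postoyan et al., 2017, Example 1). Long et al. report the thresholds $0.8090$ for one step and $0.6229$ for two steps.

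Now take $N=100$, $\sigma_i=\varpi=S_0=1$, and $S_i=1/2$, $\alpha_i=1/10$ for $i\ge1$. Each block matrix in (2) equals

$$
\begin{bmatrix}-1.46&0.02\\0.02&-0.99\end{bmatrix}\prec0,
$$

and $\alpha_iP_1<S_i$. Thus (3) asserts stability for all $\gamma>1/10$. This is false, since $P_{1/3}=3$ and $F_{1/3}=1$. The same data remain feasible if the sign of $S_i$ in the second inequality of (2) is reversed. We do not use (2) below.

## 4 Exact Multi-Step Stability Certification

Along an optimal trajectory, let $\lambda_k=P_\gamma x_k=\frac12\nabla J_\gamma(x_k)$ and $q_k=\gamma\lambda_{k+1}$. By (1),

$$
x_{k+1}=Ax_k-Gq_k,\qquad \lambda_k=Qx_k+A^\top q_k. \tag{4}
$$

These relations do not contain $\gamma$. Fix a horizon $M\ge1$, regard

$$
w=(x_0,q_0,\dots,q_M)\in\mathbb R^{(M+2)n}
$$

as a free vector, and use (4) to define $x_k$ and $\lambda_k$ as linear functions of $w$. Form the stacked vectors

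$$
\begin{aligned}
\xi_0&=(x_0,q_0,\dots,q_{M-1}),& \mathbf q&=(q_0,\dots,q_{M-1}),\\
\xi_1&=(x_1,q_1,\dots,q_M),& \boldsymbol\lambda&=(\lambda_1,\dots,\lambda_M).
\end{aligned}
$$

We seek a real symmetric matrix $S$ and a real square matrix $Z$ such that

$$
\begin{gathered}
Z+Z^\top\succeq0,\\
\big(x_1^\top\lambda_1+\xi_1^\top S\xi_1\big)-\big(x_0^\top\lambda_0+\xi_0^\top S\xi_0\big)+(\boldsymbol\lambda-\mathbf q)^\top Z(\mathbf q-a\boldsymbol\lambda)<0\quad\text{for all }w\ne0.
\end{gathered}\tag{5}
$$

The second line is an LMI of size $(M+2)n$ in $(S,Z)$.

**Theorem 4.1 (Exact Stability Certification for Discounted LQR).** *Let Assumption 2.1 hold and let $a\in(0,1)$. The following are equivalent.*

1. *$F_\gamma$ is Schur for every $\gamma\in[a,1]$.*
2. *The LMI (5) is feasible for some $M\ge1$.*
3. *The LMI (5) is feasible for every $M\ge6n$.*

*Given a solution of (5), define*

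$$
V_\gamma(x)=J_\gamma(x)+\xi_\gamma(x)^\top S\,\xi_\gamma(x),\qquad \xi_\gamma(x)=\big(x,\gamma P_\gamma F_\gamma x,\dots,\gamma P_\gamma F_\gamma^Mx\big).
$$

*There are $c_1,c_2>0$ such that, for all $x$ and all $\gamma\in[a,1]$,*

$$
c_1\|x\|^2\le V_\gamma(x)\le c_2\|x\|^2,\qquad V_\gamma(F_\gamma x)-V_\gamma(x)\le-c_1\|x\|^2. \tag{6}
$$

*Hence the origin is globally exponentially stable, uniformly in $\gamma$. Moreover, for each $S_0\succ0$, the function $J_\gamma(x)+x^\top S_0x$ is a generalized Lyapunov function for all $\gamma\in[a,1]$, with a common horizon $N$ and common constant weights.*

Appendices A and B contain the proof. The horizon $N$ in the last assertion depends on the data and is distinct from $M$.

**Remark 4.2 (Exact Threshold).** For $M=6n$, the infimum of the values of $a$ for which (5) is feasible is $\gamma^*$, and it can be located by bisection. The LMI therefore certifies every interval $[a,1]$ that any valid sufficient condition certifies.

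**Remark 4.3 (Other Intervals).** For $0<a<a'\le1$, replace $\boldsymbol\lambda-\mathbf q$ in (5) by $a'\boldsymbol\lambda-\mathbf q$. Then $F_\gamma$ is Schur on $[a,a']$ if and only if it is Schur at one point of the interval and the modified LMI is feasible for $M=6n$. The proof is the same, with Proposition A.2 applied to $a'\lambda_k$ and $a/a'$ in place of $\lambda_k$ and $a$.

**Example 4.4 (Example 3.1 Revisited).** In the scalar benchmark, $M=1$ is already exact. In the coordinates $(x_0,x_1,x_2)$ we have $q_0=2x_0-x_1$ and $\lambda_1=5x_1-2x_2$. Choose $S$ so that

$$
x_0\lambda_0+\xi_0^\top S\xi_0=W(x_0,x_1):=4(x_0^2+x_0x_1-x_1^2),
$$

and let $Z=2/(1-a)$. Expansion gives

$$
\begin{aligned}
&W(x_1,x_2)-W(x_0,x_1)+Z(\lambda_1-q_0)(q_0-a\lambda_1)\\
&\qquad=-8(x_1-x_0)^2-8(x_0-2x_1+x_2)^2-\frac{3a-1}{1-a}(\lambda_1-q_0)^2.
\end{aligned}
$$

The three squared linear forms are independent. The expression is therefore negative definite for every $a\in(1/3,1)$.

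## 5 Lower Bounds on the Certification Horizon

Let $M^*(n)$ be the smallest horizon at which (5) is feasible for every $n$-dimensional problem and every $a$ satisfying Assumption 2.1 and statement 1 of Theorem 4.1.

**Theorem 5.1 (A Linear Horizon Is Necessary).** *Fix $a\in(0,1)$ and an odd integer $L\ge3$. There is a problem of dimension $4L$, satisfying Assumption 2.1, such that $F_\gamma$ is Schur for all $\gamma\in(0,1]$ but (5) is infeasible for every $M\le(L-1)/2$. Consequently,*

$$
\frac{n-3}{8}\le M^*(n)\le6n.
$$

This is proved in Appendix C. The next result, proved in Appendix D, explains why we enlarged the class of residuals.

**Theorem 5.2 (Scalar Step Weights Need Unbounded Horizons).** *Fix $0<\gamma_1<\gamma_2<1$ and $N\ge1$. There is a single-input problem with $n=3$, satisfying Assumption 2.1, with the following properties. The matrix $F_\gamma$ is Schur for all $\gamma\in(0,1]$. No $S_0\succeq0$ makes $J_\gamma(x)+x^\top S_0x$ a generalized Lyapunov function with horizon $N$ at both $\gamma_1$ and $\gamma_2$, even if the weights depend on $x$ and $\gamma$.*

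For each of these problems, (5) certifies every interval $[a,1]$ with $M=18$.

## 6 Conclusion, Limitations, and Future Work

Stability of discounted LQR on an interval $[a,1]$ is equivalent to an explicit LMI whose worst-case horizon is linear in the state dimension. The proof applies to singular $A$ and $Q$, repeated eigenvalues and arbitrarily small stability margins.

The LMI has $O(n^4)$ unknowns at $M=6n$, so shorter horizons should be tried first. We have not studied its numerical conditioning. If only the number $\gamma^*$ is wanted, the determinant condition in Lemma A.1 already characterizes it; the LMI adds a convex test and a Lyapunov function. The best constant in the horizon bound remains open, as does an analogue for nonlinear systems with learned value gradients.

## A Proof of Theorem 4.1

Let $\mathbb T$ be the unit circle, put $b=1/a$, and define

$$
\chi(z,s)=\det\begin{bmatrix}zI-A&G\\-zQ&sI-zA^\top\end{bmatrix}. \tag{7}
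$$

Note that $\deg_z\chi\le2n$.

**Lemma A.1 (Determinant Condition).** *$F_\gamma$ is Schur for all $\gamma\in[a,1]$ if and only if $\chi$ has no zero on $\mathbb T\times[1,b]$.*

*Proof.* This follows from the usual factorization of the Riccati pencil. Put $s=1/\gamma$ and omit subscripts. Add the second block column, multiplied on the right by $\gamma zP$, to the first. By (1),

$$
\chi(z,s)=\det(zI-F)\det\begin{bmatrix}I+\gamma GP&G\\-\gamma zA^\top P&sI-zA^\top\end{bmatrix}.
$$

Subtracting the second block column times $\gamma P$ from the first turns that column into $(I,-P)$. The last determinant is thus $\det(sI+PG-zA^\top)$. Since $A^\top=F^\top(I+\gamma PG)$,

$$
\chi(z,s)=\det(zI-F)\det(sI-zF^\top)\det(I+\gamma PG).
$$

The last factor is positive. If $F$ is Schur and $s\ge1$, the other factors do not vanish for $z\in\mathbb T$. Conversely, if $\chi$ has no zero on $\mathbb T\times[1,b]$, then no $F_\gamma$ with $\gamma\in[a,1]$ has an eigenvalue on $\mathbb T$. Since $F_1$ is Schur, continuity finishes the proof. ∎

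The main step is the following proposition, proved in Appendix B.

**Proposition A.2 (Finite Exactness).** *If $\chi$ has no zero on $\mathbb T\times[1,b]$ and $M\ge6n$, then (5) is feasible. This remains true if $A,G,Q,A^\top$ in (4) and (7) are replaced by four arbitrary real $n\times n$ matrices.*

*Proof of Theorem 4.1.* Lemma A.1 and Proposition A.2 show that statement 1 implies statement 3, which implies statement 2.

Suppose (5) holds. Its quadratic form is at most $-c_1\|w\|^2$ for some $c_1>0$. Along an optimal trajectory with $\gamma\in[a,1]$, we have $x_k^\top\lambda_k=J_\gamma(x_k)$ and $\mathbf q=\gamma\boldsymbol\lambda$. Thus

$$
(\boldsymbol\lambda-\mathbf q)^\top Z(\mathbf q-a\boldsymbol\lambda)=(1-\gamma)(\gamma-a)\,\boldsymbol\lambda^\top Z\boldsymbol\lambda\ge0.
$$

This proves the decrease inequality in (6). Writing $V_\gamma(x)=x^\top X_\gamma x$, we have $F_\gamma^\top X_\gamma F_\gamma-X_\gamma\preceq-c_1I$, which excludes eigenvalues on $\mathbb T$. Continuity from $\gamma=1$ gives statement 1.

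Summing the decrease inequality along a trajectory gives $V_\gamma(x)\ge c_1\|x\|^2$. Continuity on $[a,1]$ gives the upper bound, with some $c_2>c_1$. Hence

$$
\|F_\gamma^N\|^2\le(c_2/c_1)(1-c_1/c_2)^N.
$$

Given $S_0\succ0$, choose $N$ so that the right side is less than $\lambda_{\min}(S_0)/\|P_1+S_0\|$. Since $0\preceq P_\gamma\preceq P_1$, the function $J_\gamma(x)+x^\top S_0x$ satisfies Definition 2.2 with weights $(0,\dots,0,N)$. ∎

## B Proof of Proposition A.2

If (5) were infeasible, duality would give a Hilbert space with two partially defined operators, one for the time shift and one for $1/\gamma$. We show that, when $M\ge6n$, an irreducible factor of $\chi$ evaluated at these operators annihilates a nonzero vector. The following polynomial identity rules this out.

### B.1 An identity on an algebraic curve

The *bidegree* of $f\in\mathbb C[z,s]$ is $(\deg_zf,\deg_sf)$. For $f=\sum f_{ij}z^is^j$, put $f^\sharp=\sum\overline{f_{ij}}z^{-i}s^j$.

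We use the following theorem of Witt (1934). Let $X$ be a compact Riemann surface with an antiholomorphic involution $p\mapsto p^\sharp$, possibly without fixed points. For meromorphic $u$, write $u^\sharp(p)=\overline{u(p^\sharp)}$. If a meromorphic function $t=t^\sharp$ is nonnegative at every fixed point where it is finite, then $t=uu^\sharp$ for some meromorphic $u$. Equivalently, $t$ is a sum of two squares in the real function field.

**Lemma B.1 (Bounded-Degree Identity).** *Let $\phi\in\mathbb C[z,s]$ be irreducible of bidegree $(d,e)$, with $e\ge1$ and no zero on $\mathbb T\times[1,b]$. There are polynomials $f,h$ of bidegree at most $(d,e)$ and $g$ of bidegree at most $(d,e-1)$ such that $\phi\nmid f$ and*

$$
ff^\sharp+(s-1)(b-s)gg^\sharp=\phi h^\sharp. \tag{8}
$$

*Proof.* If $\phi\nmid z^d\phi^\sharp$, take $f=z^d\phi^\sharp$, $g=0$ and $h=\phi$. Assume from now on that $\phi\mid z^d\phi^\sharp$.

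If $d=0$, then $\phi$ is a constant multiple of $s-c$ with $c$ real and outside $[1,b]$. Take $f=\sqrt{(c-1)(c-b)}$ and $g=1$. The left side of (8) is a quadratic in $s$ that vanishes at $c$, which gives $h$.

Let $d\ge1$, and let $X$ be the compact Riemann surface of the curve $\phi=0$. The polar divisors $(z)_\infty$ and $(s)_\infty$ have degrees $e$ and $d$. By Riemann's inequality, the genus satisfies $\mathfrak g\le(d-1)(e-1)$; see Stichtenoth (2009) for this and for the Riemann–Roch theorem.

The operation $\sharp$ descends to the function field and defines an antiholomorphic involution of $X$. At a fixed point, $z\in\mathbb T$ and $s\in\mathbb R\cup\{\infty\}$, so $s\notin[1,b]$. Witt's theorem gives

$$
\frac{s-1}{s-b}=uu^\sharp.
$$

We next control the poles of $u$. The zero divisors of $s-1$ and $s-b$ are invariant and contain no fixed point. Write them as $D_1+D_1^\sharp$ and $D_b+D_b^\sharp$ with $D_1,D_b\ge0$. The divisor $\operatorname{div}u-D_1+D_b$ changes sign under $\sharp$, so it equals $E^\sharp-E$ for some divisor $E$.

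Adding an integer multiple of a divisor $p+p^\sharp$ to $E$, we arrange that $\deg E\in\{\mathfrak g,\mathfrak g+1\}$. By Riemann–Roch, there is a meromorphic $t\ne0$ with $E+\operatorname{div}t\ge0$. Replacing $u$ by $ut^\sharp/t$ preserves $uu^\sharp$ and replaces $E$ by $E+\operatorname{div}t$. We may thus assume $E\ge0$. Then $u_0=(s-b)u$ satisfies

$$
u_0u_0^\sharp=(s-1)(s-b),\qquad \operatorname{div}u_0\ge-(s)_\infty-E.
$$

Let $D=d(z)_\infty+e(s)_\infty+E$, and let $\mathcal L(D)$ be the space of meromorphic functions with divisor at least $-D$. Since $\deg D=2de+\deg E>2\mathfrak g-2$, Riemann–Roch gives $\dim\mathcal L(D)\le2de+2$. This space contains two subspaces:

- the restrictions to $X$ of polynomials of bidegree at most $(d,e)$, of dimension $(d+1)(e+1)-1$;
- the functions $u_0g$ with $g$ of bidegree at most $(d,e-1)$, of dimension $(d+1)e$.

Their dimensions sum to $2de+d+2e>2de+2$. Hence $f=u_0g\ne0$ on $X$ for some polynomials $f,g$ of the required bidegrees. In particular, $\phi\nmid f$.

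The left side of (8), multiplied by $z^d$, is a polynomial of bidegree at most $(2d,2e)$ that vanishes on $X$. Its quotient by $\phi$ has bidegree at most $(d,e)$, so it can be written as $z^dh^\sharp$ with $h$ as required. ∎

### B.2 The duality argument

Suppose that $M\ge6n$, that $\chi$ has no zero on $\mathbb T\times[1,b]$, and that (5) is infeasible.

*Step 1: Two operators.* The terms $x_k^\top\lambda_k$ in (5) can be absorbed into $S$. The quadratic forms in (5), with $Z+Z^\top\succeq0$, therefore make up a convex cone. This cone misses the open cone of negative definite forms. Separation gives a nonzero real matrix $\Sigma\succeq0$ whose trace pairing with every form in our cone is nonnegative.

Give complex linear forms in $w$ the semi-inner product $\langle v,v'\rangle=v^\top\Sigma\,\overline{v'}$. Dividing by the null vectors gives a Hilbert space $H\ne0$. Regard the entries of $x_k,q_k,\lambda_k$ as elements of $H$. With spans taken over entries, define

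$$
H_k=\operatorname{span}(x_0,q_0,\dots,q_k),\qquad \Lambda_k=\operatorname{span}(q_0,\dots,q_{k-1}),\qquad 0\le k\le M.
$$

Thus $H_M=H$ and $\Lambda_0=0$.

Since $S$ is unrestricted, $\xi_0$ and $\xi_1$ have the same Gram matrix. Hence there is an isometry $U:H_{M-1}\to H$ with $Ux_0=x_1$ and $Uq_j=q_{j+1}$. By (4), it also shifts $x_j$ and $\lambda_j$ for $j<M$. If $H_0$ were zero, shifting would give $H=0$. So every $H_k$ is nonzero.

Let $Y$ be the real matrix of inner products between the entries of $\boldsymbol\lambda-\mathbf q$ and those of $\mathbf q-a\boldsymbol\lambda$. It pairs nonnegatively with every $Z$ satisfying $Z+Z^\top\succeq0$, so $Y=Y^\top\succeq0$. For a complex vector $c$, it follows that

$$
\langle c^\top\boldsymbol\lambda-c^\top\mathbf q,\ c^\top\mathbf q-a\,c^\top\boldsymbol\lambda\rangle\ge0.
$$

In particular, $c^\top\mathbf q=0$ implies $c^\top\boldsymbol\lambda=0$. Thus $\Gamma q_j=\lambda_{j+1}$ defines a linear map $\Gamma:\Lambda_M\to H$. The skew part of $Y$ is $1-a$ times the skew part of the matrix of inner products between $\boldsymbol\lambda$ and $\mathbf q$, so the latter matrix is symmetric. We obtain

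$$
\langle\Gamma v,v'\rangle=\langle v,\Gamma v'\rangle,\qquad \langle(\Gamma-1)v,(b-\Gamma)v\rangle\ge0\qquad(v,v'\in\Lambda_M). \tag{9}
$$

Checking on generators gives

$$
UH_{k-1}\subset H_k,\qquad U\Lambda_{k-1}\subset\Lambda_k,\qquad \Gamma\Lambda_k\subset H_k,\qquad U\Gamma=\Gamma U\ \text{ on }\Lambda_{M-1}.
$$

For $1\le k\le M$ and $(z,s)\in\mathbb T\times[1,b]$, we claim that

$$
H_k=(U-z)H_{k-1}+(\Gamma-s)\Lambda_k. \tag{10}
$$

Modulo the right side, $q_j\equiv z^jq_0$ for $j\le k$, $x_1\equiv zx_0$, and $z\lambda_0\equiv\lambda_1\equiv sq_0$. The matrix in (7) therefore annihilates $(x_0,q_0)$ in the quotient. That matrix is invertible, so the quotient is zero.

*Step 2: A level at which $U$ has no eigenvector.* Put

$$
r_k=\dim H_k-\dim H_{k-1},\qquad r_k'=\dim\Lambda_k-\dim\Lambda_{k-1}.
$$

The sequence $r_k'$ is nonincreasing, because $U$ induces a surjection $\Lambda_k/\Lambda_{k-1}\to\Lambda_{k+1}/\Lambda_k$.

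For $z\in\mathbb T$, let $E_z=\{v\in H_{k-1}:Uv=zv\}$. By (10) and commutation, $\Gamma-1$ induces a surjection

$$
\Lambda_k/(U-z)\Lambda_{k-1}\longrightarrow H_k/(U-z)H_{k-1}.
$$

Comparing dimensions,

$$
r_k'+\dim(E_z\cap\Lambda_{k-1})\ge r_k+\dim E_z. \tag{11}
$$

Thus $r_k'\ge r_k$, and the integers $\dim H_k-\dim\Lambda_k$ are nonincreasing in $k$. They lie in $[0,2n]$, since $x_0$ and $q_k$ span $H_k/\Lambda_k$. They cannot decrease at each of the $2n+1$ indices $4n,\dots,6n$. We can therefore fix $k$ with

$$
4n\le k\le6n,\qquad r_k=r_k'=:r.
$$

For this $k$, (11) gives $E_z\subset\Lambda_{k-1}$, and commutation gives $\Gamma E_z\subset E_z$. If $E_z\ne0$, it contains an eigenvector $v$ of $\Gamma$. By (9), its eigenvalue $s$ lies in $[1,b]$. Since $U$ is an isometry and $\Gamma$ is symmetric, $v$ is orthogonal to both summands in (10). This is impossible. An isometry has no eigenvalue off $\mathbb T$, so $U$ has no eigenvector in $H_{k-1}$.

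*Step 3: Passing to rational functions.* Now let $z$ be an indeterminate and $\mathbb F=\mathbb C(z)$. Define

$$
\mathcal V=\frac{H_k\otimes\mathbb F}{(U-z)(H_{k-1}\otimes\mathbb F)},\qquad \mathcal V'=\frac{\Lambda_k\otimes\mathbb F}{(U-z)(\Lambda_{k-1}\otimes\mathbb F)}.
$$

The map $U-z$ raises the degree of every nonzero polynomial vector, so it is injective. Both spaces therefore have dimension $r$ over $\mathbb F$. Write $[v]\in\mathcal V$ for the class of $v\in H_k$.

The map $v\mapsto[v]$ is injective on $H_k$. Indeed, if $[v]=0$, write $\beta(z)v=(U-z)p(z)$, with $p\in H_{k-1}[z]$ and a nonzero polynomial $\beta$ of least degree. At a root $c$ of $\beta$, Step 2 forces $p(c)=0$, and the factor $z-c$ could be cancelled. Hence $\beta$ is constant. Comparing degrees gives $p=0$ and $v=0$. In particular, $r\ge1$.

The classes of the entries of $x_0$ and $q_0$ span $\mathcal V$, and $(zI-A)[x_0]=-G[q_0]$. The inclusion $\Lambda_k\subset H_k$ thus induces a surjection $\mathcal V'\to\mathcal V$, which is an isomorphism by dimension. The map $\Gamma$ also induces a map $\mathcal V'\to\mathcal V$. Hence there is an $\mathbb F$-linear operator $T$ on $\mathcal V$ such that

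$$
[\Gamma v]=T[v]\quad(v\in\Lambda_k),\qquad [Uv]=z[v]\quad(v\in H_{k-1}).
$$

The matrix in (7), with $T$ in place of $s$, annihilates $([x_0],[q_0])$. Multiplying by its adjugate over the commutative ring $\mathbb F[T]$ gives $\chi(z,T)=0$.

Let $\psi$ be the minimal polynomial of $T$, scaled to be primitive in $\mathbb C[z][s]$. By Gauss's lemma, $\psi$ divides $\chi$ in $\mathbb C[z,s]$. So $\psi$ has bidegree at most $(2n,r)$. Each of its irreducible factors has positive degree in $s$ and no zero on $\mathbb T\times[1,b]$.

*Step 4: Evaluating polynomials inside $H_k$.* Monotonicity of $r_j'$ gives $\dim\Lambda_{2n}\ge2nr$. Also, $\Gamma\Lambda_{2n}\subset H_{2n}$, and $\Lambda_{2n}$ has codimension at most $2n$ in $H_{2n}$. Impose successively on $y\in\Lambda_{2n}$ the conditions

$$
\Gamma y\in\Lambda_{2n},\quad\dots,\quad\Gamma^{r-1}y\in\Lambda_{2n}.
$$

Each removes at most $2n$ dimensions, so some $y\ne0$ satisfies all of them.

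Since $k\ge4n$, the vectors $U^i\Gamma^jy$ are defined and lie in $H_k$ for $0\le i\le2n$ and $0\le j\le r$. For $j<r$ they lie in $\Lambda_{2n+i}\subset\Lambda_k$. For a polynomial $f$ of bidegree at most $(2n,r)$, put

$$
\widehat f=\sum_{i,j}f_{ij}U^i\Gamma^jy\in H_k.
$$

By commutation,

$$
[\widehat f\,]=f(z,T)[y],\qquad U\widehat f=\widehat{zf}\ \text{ if }\deg_zf<2n,\qquad \Gamma\widehat f=\widehat{sf}\ \text{ if }\deg_sf<r. \tag{12}
$$

Injectivity in Step 3 gives $\widehat\psi=0$, whereas $\widehat1=y\ne0$. Multiplying the irreducible factors of $\psi$ one at a time, we find a polynomial $\pi$ and an irreducible $\phi$ such that

$$
\phi\pi\mid\psi,\qquad \widehat\pi\ne0,\qquad \widehat{\phi\pi}=0.
$$

*Step 5: Contradiction.* Let $(d,e)$ be the bidegree of $\phi$, and put $v_{ij}=\widehat{z^is^j\pi}$ for $0\le i\le d$ and $0\le j\le e$. By (12), the isometry of $U$ and the symmetry of $\Gamma$, the number $\langle v_{ij},v_{i'j'}\rangle$ depends only on $(i-i',j+j')$. There is thus a linear functional $\ell$ on Laurent polynomials with

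$$
\ell(f_1f_2^\sharp)=\big\langle\widehat{f_1\pi},\widehat{f_2\pi}\big\rangle
$$

for all $f_1,f_2$ of bidegree at most $(d,e)$. Apply $\ell$ to the identity (8):

$$
\big\|\widehat{f\pi}\big\|^2+\big\langle(\Gamma-1)\widehat{g\pi},\,(b-\Gamma)\widehat{g\pi}\big\rangle=\big\langle\widehat{\phi\pi},\widehat{h\pi}\big\rangle=0.
$$

The second term is nonnegative by (9), so $\widehat{f\pi}=0$. Both $f(z,T)$ and $\phi(z,T)$ therefore annihilate $[\widehat\pi]$. Since $\phi$ is irreducible and $\phi\nmid f$, these polynomials are coprime in $\mathbb F[s]$. Hence $[\widehat\pi]=0$, and injectivity gives $\widehat\pi=0$. This contradiction proves Proposition A.2. ∎

## C Proof of Theorem 5.1

We allow complex data, viewed as a real problem of twice the dimension. The real form of a complex matrix is unitarily equivalent to the direct sum of that matrix and its conjugate. The equivalence does not depend on the entries, and it takes transposes to adjoints.

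**Lemma C.1 (A Stability Test).** *Consider a real or complex problem with $A$ Schur, scalar input and output, and $R=1$. Write $\eta(z)=C(zI-A)^{-1}B=z^{-L}m(z)$ for an integer $L$. If $m(z)\overline{m(sz)}$ is never a negative real number for $z\in\mathbb T$ and $s\ge1$, then $F_\gamma$ is Schur for all $\gamma\in(0,1]$.*

*Proof.* With adjoints in place of transposes, a Schur complement in (7) gives

$$
\chi(z,s)=\det(zI-A)\det(sI-zA^*)\big(1+s^{-L}m(z)\overline{m(sz)}\big)\ne0
$$

for $z\in\mathbb T$ and $s\ge1$. For complex data, the determinant of the associated real problem is $\chi(z,s)\overline{\chi(\bar z,s)}$. Lemma A.1 applies in both cases. ∎

*Construction.* Let $0<\varepsilon<1$ and $\rho=1-\varepsilon^2$. For $p=(p_0,\dots,p_{2L-1})\in\mathbb C^{2L}$, define

$$
A^*p=(p_1,\dots,p_{2L-1},\rho p_L),\qquad B^*p=p_L-\rho e^{-i\varepsilon}p_0,\qquad C=(0,\dots,0,1),\qquad R=1.
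$$

The characteristic polynomial of $A$ is $z^L(z^L-\rho)$, so $A$ is Schur and Assumption 2.1 holds. Moreover,

$$
\eta(z)=z^{-L}m(z),\qquad m(z)=\frac{z^L-\rho e^{i\varepsilon}}{z^L-\rho}.
$$

As a function of $z^L$, $m$ is a Möbius map with its zero and pole inside the unit disc. For $|z|\ge1$, its values thus lie in a closed disc that avoids $0$. By convexity, no two of them lie on opposite rays. Lemma C.1 gives stability for all $\gamma\in(0,1]$.

*A limiting multiplier.* Fix $M\le(L-1)/2$, and suppose (5) is feasible along a sequence $\varepsilon\to0$. Extend its quadratic form to a Hermitian form and restrict it to the complex system above. For $z\in\mathbb T$ and $p\ne0$, evaluate it at

$$
q_k=z^kp,\qquad x_0=-(zI-A)^{-1}Gp.
$$

Then $\xi_1=z\xi_0$, so the first two terms of (5) cancel. Also $\lambda_{k+1}=z^k\mu$, where

$$
\mu=z(p_1,\dots,p_{2L}),\qquad p_{2L}:=\rho p_L-\eta(z)(p_L-\rho e^{-i\varepsilon}p_0).
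$$

We obtain

$$
\operatorname{Re}\,(\mu-p)^*\mathcal Z_\varepsilon(z)(p-a\mu)<0. \tag{13}
$$

Here $\mathcal Z_\varepsilon(z)=\sum_{k,l=0}^{M-1}z^{l-k}Z^{(k,l)}$, and the $Z^{(k,l)}$ are the blocks of $Z$ compressed to $\mathbb C^{2L}$. This Laurent polynomial is nonzero, has exponents in $[-(M-1),M-1]$, and has positive semidefinite Hermitian part on $\mathbb T$. Normalize its coefficients and pass to a subsequence. The limit $\mathcal Z$ has the same three properties.

Fix $\omega$ with $\omega^L=1$ and a real $t\ne0$. Taking $z=\omega e^{it\varepsilon/L}$ gives $\eta(z)\to1-1/t$. In the limit,

$$
p_{2L}-p_L=(1/t-1)(p_L-p_0). \tag{14}
$$

Put $v_j=\omega^jp_j$ for $0\le j\le2L$ and $Y_{jl}=\omega^{j-l}\mathcal Z_{jl}(\omega)$. Define Hermitian forms on $\mathbb C^{2L+1}$ by

$$
\Psi(v)=\operatorname{Re}\sum_{j,l=0}^{2L-1}Y_{jl}\,\overline{(v_{j+1}-v_j)}\,(v_l-av_{l+1}),\qquad \Theta(v)=\operatorname{Im}\big[(v_{2L}-v_L)\overline{(v_L-v_0)}\big].
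$$

As $t$ varies, the vectors satisfying (14) are dense in $\{\Theta=0\}$. So (13) gives $\Psi\le0$ on that set.

The nonstrict Finsler lemma (Moré, 1993) states that if a real quadratic form $\Psi$ is nonpositive on the zero set of an indefinite form $\Theta$, then $\Psi-\tau\Theta\preceq0$ for some real $\tau$. We apply it to $\mathbb C^{2L+1}$ viewed as a real space.

*The multiplier vanishes.* For $s\in(1,b)$, put $v(s)=(1,s,\dots,s^{2L})$, and let $\nu(s)$ consist of its first $2L$ entries. Then $\Theta(v(s))=0$ and

$$
\Psi(v(s))=(s-1)(1-as)\operatorname{Re}\,\nu(s)^*Y\nu(s)\ge0.
$$

Equality must hold. The vectors $\nu(s)$ and $v(s)$ span their respective spaces, and a semidefinite form that vanishes on a spanning set is zero. Hence $Y+Y^*=0$ and $\Psi=\tau\Theta$.

Polarizing the last identity at $v(s)$ and $v(t)$, for real $s,t$, yields

$$
\frac{1-a}{2}(t-s)\sum_{j,l}Y_{jl}t^js^l=\frac{\tau}{2i}(s^L-1)(t^L-1)(s^L-t^L).
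$$

Divide by $t-s$ and compare the terms of total degree $L-1$. The entries $Y_{j,L-1-j}$ all have a common value $\kappa(\omega)$. Thus

$$
\mathcal Z_{j,L-1-j}(\omega)=\kappa(\omega)\,\omega^{L-1-2j}\qquad(0\le j<L,\ \omega^L=1). \tag{15}
$$

Because $2M-1<L$, some residue class modulo $L$ misses $[-(M-1),M-1]$. The discrete Fourier coefficient of the left side of (15) at this class is zero for every $j$. Since $L$ is odd, the exponents $L-1-2j$ run through all residues. Every Fourier coefficient of $\kappa$ therefore vanishes.

It follows that $\tau=0$ and $Y=0$ for every $\omega$. Then $\mathcal Z$ vanishes at $L>2M-2$ points of $\mathbb T$, so $\mathcal Z=0$, a contradiction. Hence (5) is infeasible for all $M\le(L-1)/2$ once $\varepsilon$ is small enough.

*General dimensions.* For $n\ge12$, let $L$ be the largest odd integer with $4L\le n$, and pad $A,B,C$ with zeros. A solution of (5) for the padded problem restricts to a solution for the original one. Hence $M^*(n)\ge(L+1)/2\ge(n-3)/8$. For $n\le11$, the bound follows from $M^*(n)\ge1$. The upper bound is Theorem 4.1. ∎

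## D Proof of Theorem 5.2

*Construction.* Write $x=(p,y)\in\mathbb R^2\times\mathbb R$ with $p=(p_1,p_2)$. For $0<\varepsilon<1$ and $\rho=1-\varepsilon^2$, take

$$
A=\begin{bmatrix}\rho\cos\varepsilon&\rho\sin\varepsilon&0\\-\rho\sin\varepsilon&\rho\cos\varepsilon&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\\varepsilon\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0&1\end{bmatrix},\qquad R=1.
$$

Then $A$ is Schur and $\eta(z)=z^{-1}m(z)$, where

$$
m(z)=1+\frac{\varepsilon\sin\varepsilon}{z/\rho+\rho/z-2\cos\varepsilon}.
$$

For nonreal $z$ with $|z|\ge1$, the imaginary parts of $m(z)$ and $z$ have opposite signs. For real $z$ with $|z|\ge1$, we have $m(z)>0$. So $m(z)$ and $m(sz)$ never lie on opposite rays, and Lemma C.1 gives stability for all $\gamma\in(0,1]$.

Fix $\gamma<1$ and put $\theta=\gamma/(1+\gamma)$. The matrix $\sqrt\gamma A$ is Schur also at $\varepsilon=0$, so $P_\gamma$ and $K_\gamma$ are analytic in $\varepsilon$ there. At $\varepsilon=0$, the vector $p$ is constant and each input minimizes $u^2+\gamma(u+p_1)^2$. The optimal input and value are

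$$
u=-\theta p_1,\qquad J_\gamma^0(p,y)=(y+p_1)^2+\frac{\theta}{1-\gamma}p_1^2.
$$

Suppose that, along a sequence $\varepsilon\to0$, residual matrices $S_\varepsilon\succeq0$ give generalized Lyapunov functions with horizon $N$ at both $\gamma_1$ and $\gamma_2$. Normalize them as

$$
\widetilde V_\gamma(x)=\frac{J_\gamma(x)+x^\top S_\varepsilon x}{1+\|S_\varepsilon\|}.
$$

Whatever the weights are, Definition 2.2 implies

$$
\min_{1\le j\le N}\widetilde V_\gamma(F_\gamma^jx)<\widetilde V_\gamma(x)\qquad(x\ne0,\ \gamma\in\{\gamma_1,\gamma_2\}). \tag{16}
$$

Along a subsequence, $\widetilde V_\gamma(x)\to\tau J_\gamma^0(x)+x^\top S_*x$, where $\tau\ge0$, $S_*\succeq0$ and $\tau+\|S_*\|=1$.

*The fast coordinate.* For each $j\ge1$, $F_\gamma^j(p,y)\to(p,-\theta p_1)$. By (16), the value $y=-\theta p_1$ minimizes

$$
y\longmapsto\tau(y+p_1)^2+(p,y)^\top S_*(p,y).
$$

This function does not depend on $\gamma$. For $p_1\ne0$ it therefore has two distinct minimizers, so its $y^2$ coefficient $\tau+(S_*)_{33}$ is zero. Hence $\tau=0$ and $S_*=\operatorname{diag}(X,0)$ with $X\ne0$.

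*The slow coordinates.* The last column of $A$ is zero, so $K_\gamma=(\kappa_\varepsilon,0)$ with $\kappa_\varepsilon=(-\theta,0)+O(\varepsilon)$. In closed loop, $p$ evolves by the matrix

$$
\Phi=I+\varepsilon\Omega_\theta+O(\varepsilon^2),\qquad \Omega_\theta=\begin{bmatrix}0&1\\-1-\theta&0\end{bmatrix}.
$$

Start at $x=(p,\kappa_\varepsilon\Phi^{-1}p)$. Then $F_\gamma^jx=(\Phi^jp,\kappa_\varepsilon\Phi^{j-1}p)=x+O(\varepsilon)$, and

$$
\varepsilon^{-1}\big(\widetilde V_\gamma(F_\gamma^jx)-\widetilde V_\gamma(x)\big)\longrightarrow2j\,p^\top X\Omega_\theta p.
$$

By (16), $p^\top X\Omega_\theta p\le0$ for all $p$. Every solution of $\dot p=\Omega_\theta p$ is periodic, so the nonincreasing quantity $p^\top Xp$ is constant along it. This forces $X$ to be a multiple of $\operatorname{diag}(1+\theta,1)$. The two discount factors give different values of $\theta$, so $X=0$, a contradiction. Every sufficiently small $\varepsilon>0$ therefore gives the required problem. ∎
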